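\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{A binomial-series proof of an absolute moment inequality\\
under quadratic-form positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(r>0\). Pang showed that \(\E\abs{X+Y}^r\ge\E\abs{X-Y}^r\) for all pairs
with finite \(r\)-th absolute moment and a symmetric, positive semi-definite
joint mass function or density exactly when \(r\le2\). We give a short
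elementary proof. The binomial series and the two-square identity settle the
whole range \(0<r\le2\) at once, with no integral representation of
\(\abs{z}^r\). For \(r>2\), one estimate gives both discrete and absolutely
continuous counterexamples.
\end{abstract}

\section{Introduction}

For independent and identically distributed (i.i.d.) real random variables
\(X,Y\) with \(\E\abs{X}^r<\infty\), the inequality
\begin{equation}\label{eq:main}
   \E\abs{X+Y}^r\ge\E\abs{X-Y}^r
\end{equation}
is valid when \(0<r\le2\). It is due to \citet{Buja1994}; see also
\citet{Ushakov2011}. \citet{LST2013} extended it to continuous negative definite
functions and gave two-point counterexamples for \(r>2\). They recorded an
elementary proof for \(r=1\), and noted that they knew no similar approach for
general \(r\).

\citet{Pang2026} replaced independence by positivity of the quadratic form of
the joint mass function or density, and showed that the admissible positive
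exponents are still exactly \(0<r\le2\). This answered a question of
\citet[Remark 3.1]{ZhuangHu2026} about Cauchy kernels. Pang's proof has four
parts: the Fourier integral for \(\abs{z}^r\) used by \citet{BahrEsseen1965}, for
\(r<2\); a separate argument at \(r=2\), where that integral diverges; a
two-point counterexample for \(r>2\); and a smoothing of that example to obtain a
density. The first part can be shortened by using Tonelli's theorem instead of a
truncation, as in \citet[Theorem 2.1]{LST2013}, but the singular integral and
the other three parts remain.

We prove the same theorem in two steps. For \(0<r\le2\), we insert the
two-square identity
\begin{equation}\label{eq:squares}
   (1+x^2)(1+y^2)=(x\pm y)^2+(1\mp xy)^2
\end{equation}
into the binomial series. This writes \(\abs{x+y}^r-\abs{x-y}^r\) as a sum of
products \(g(x)g(y)\), to each of which the hypothesis applies directly. No
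Fourier integral appears, and \(r=2\) is not a special case. For \(r>2\), we use
an estimate that depends only on the masses of two intervals. It treats atoms
and densities alike, so no smoothing is needed.

Several of the ideas are borrowed. Proving positivity through a power series
with non-negative coefficients is a classical device, familiar from
\citet{Schoenberg1942} on spheres; \citet{BGT2007} use a binomial series in this
way for a different kernel. The positive definiteness of
\(\abs{x+y}^r-\abs{x-y}^r\) for \(0<r\le2\) is also known
\citep{Buja1994,LST2013}. Setting a rare large value against a frequent small
value of the opposite sign is the mechanism of the examples in
\citet[Section 5]{LST2013} and \citet{Pang2026}. Our contribution is the explicit
expansion obtained from \eqref{eq:squares} and the interval form of the
counterexample. None of the cited results is used in the proofs.

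\section{Model}

We work with the two models of \citet{Pang2026}.

In the \emph{discrete model}, \((a_i)_{i\in I}\) is a finite or countable family
of distinct real numbers, and the law of \((X,Y)\) is given by
\(\mathbb P(X=a_i,Y=a_j)=p_{ij}\). We require \(p_{ij}=p_{ji}\) and
\begin{equation}\label{eq:discrete}
   \sum_{i,j\in F}u_iu_jp_{ij}\ge0
   \qquad\text{for all finite }F\subseteq I\text{ and all }u\in\R^F.
\end{equation}

In the \emph{density model}, \((X,Y)\) has a symmetric density \(f\) on \(D^2\),
where \(D\subseteq\R\) is a Borel set. We require
\begin{equation}\label{eq:density}
   \iint_{D^2}\delta(x)\delta(y)f(x,y)\dd x\dd y\ge0
\end{equation}
for each measurable \(\delta:D\to\R\) that makes the integral absolutely
convergent.

In either model, \(X\) and \(Y\) have the same law. An i.i.d.\ pair with a
discrete law, or with a density, belongs to the corresponding model, because the
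left-hand side of \eqref{eq:discrete} or \eqref{eq:density} is then a square.

\section{Lemmas}

For \(r>0\) and \(x,y\in\R\), write
\[
   K(x,y)=\abs{x+y}^r-\abs{x-y}^r.
\]

\begin{lemma}\label{lem:series}
If \(0<r\le2\), there are countably many continuous functions \(g_m:\R\to\R\)
such that
\[
   K(x,y)=\sum_m g_m(x)g_m(y),\qquad x,y\in\R,
\]
and the series converges absolutely.
\end{lemma}

\begin{proof}
Put \(s=r/2\in(0,1]\). For \(0\le u<1\), the binomial series reads
\[
   (1-u)^s=1-\sum_{n\ge1}b_nu^n,
   \qquad
   b_n=\frac{s}{n!}\prod_{j=1}^{n-1}(j-s)\ge0.
\]
By monotone convergence it also holds at \(u=1\). Let \(w=(1+x^2)(1+y^2)\). By
\eqref{eq:squares}, the numbers \((1\mp xy)^2/w\) lie in \([0,1]\), and
\[
   \abs{x\pm y}^r
   =w^s\Bigl(1-\frac{(1\mp xy)^2}{w}\Bigr)^{s}
   =w^s-\sum_{n\ge1}b_nw^{s-n}(1\mp xy)^{2n}.
\]
Subtract the two formulas and expand \((1+xy)^{2n}-(1-xy)^{2n}\):
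\[
   K(x,y)=\sum_{n\ge1}\ \sum_{\substack{0<k<2n\\ k\text{ odd}}}
   2b_n\binom{2n}{k}(xy)^kw^{s-n}.
\]
All non-zero terms have the sign of \(xy\), so the convergence is absolute. The
term with index \(m=(n,k)\) equals \(g_m(x)g_m(y)\), where
\[
   g_m(x)=\sqrt{2b_n\tbinom{2n}{k}}\;x^k(1+x^2)^{s-n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:positive}
In either model, \(\E[g(X)g(Y)]\ge0\) for every Borel function \(g:\R\to\R\)
with \(\E\abs{g(X)g(Y)}<\infty\).
\end{lemma}

\begin{proof}
In the density model this is \eqref{eq:density}. In the discrete model, put
\(u_i=g(a_i)\) in \eqref{eq:discrete} and let \(F\) increase to \(I\); the full
double series converges absolutely by assumption.
\end{proof}

\section{Main result}

\begin{theorem}[\citealp{Pang2026}]\label{thm:main}
Fix \(r>0\) and either of the two models. Then \eqref{eq:main} holds for all
pairs \((X,Y)\) in that model with \(\E\abs{X}^r<\infty\) if and only if
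\(r\le2\).
\end{theorem}

\begin{proof}
Since \(\abs{x\pm y}^r\le2^r(\abs{x}^r+\abs{y}^r)\), both sides of
\eqref{eq:main} are finite for such pairs, and \eqref{eq:main} says that
\(\E K(X,Y)\ge0\).

Let \(0<r\le2\). Lemma \ref{lem:series} and \(\abs{ab}\le(a^2+b^2)/2\) give
\[
   \sum_m\abs{g_m(X)g_m(Y)}\le\frac{K(X,X)+K(Y,Y)}2
   =2^{r-1}\bigl(\abs{X}^r+\abs{Y}^r\bigr).
\]
This bound is integrable, so every term is integrable and we may take
expectations term by term. By Lemma \ref{lem:positive},
\[
   \E K(X,Y)=\sum_m\E[g_m(X)g_m(Y)]\ge0.
\]

Now let \(r>2\). For \(M\ge2\), put \(p=M^{-r/2}\le1/2\), and let \(X,Y\) be
i.i.d.\ with any law such that
\[
   \mathbb P(M\le X\le2M)=p,\qquad \mathbb P(-2\le X\le-1)=1-p.
\]
One atom in each interval gives a bounded pair in the discrete model. A density
that is constant on each interval gives a bounded pair in the density model.

We have \(K\le(4M)^r\) on \([M,2M]^2\) and \(K\le4^r\) on \([-2,-1]^2\). If
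\(x\in[M,2M]\) and \(y\in[-2,-1]\), then \(0\le x+y\le x\) and \(x-y\ge x+1\), so
\[
   K(y,x)=K(x,y)\le x^r-(x+1)x^{r-1}=-x^{r-1}\le-M^{r-1}.
\]
Hence
\[
   \E K(X,Y)\le p^2(4M)^r+4^r-2p(1-p)M^{r-1}\le2\cdot4^r-M^{r/2-1},
\]
which is negative for large \(M\). Thus \eqref{eq:main} fails in both models.
\end{proof}

As in \citet{Pang2026}, the answer to the question of Zhuang and Hu follows.

\begin{corollary}\label{cor:cauchy}
Suppose that the law of \((X,Y)\) is given by a mass function or a density of
the form
\[
   p_{ij}=\frac{d_id_j}{c_i+c_j}
   \qquad\text{or}\qquad
   f(x,y)=\frac{d(x)d(y)}{c(x)+c(y)},
\]
where \(c\) and \(d\) are positive sequences on \(I\), or positive measurable
functions on \(D\). If \(0<r\le2\) and \(\E\abs{X}^r<\infty\), then
\eqref{eq:main} holds.
\end{corollary}

\begin{proof}
We recall the standard proof that the Cauchy kernel is positive. When the
integral in \eqref{eq:density} converges absolutely, the formula
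\(1/a=\int_0^\infty e^{-ta}\dd t\) for \(a>0\) and Fubini's theorem show that it
equals
\[
   \int_0^\infty\Bigl(\int_D\delta(x)d(x)e^{-tc(x)}\dd x\Bigr)^2\dd t\ge0.
\]
Replacing the integral over \(D\) by a sum over \(F\) gives \eqref{eq:discrete}.
So Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
The expansion also explains the threshold and the choice of \(p\). By the
Cauchy--Schwarz inequality, any expansion as in Lemma \ref{lem:series} forces
\(\abs{K(M,-1)}\le2^rM^{r/2}\). But \(\abs{K(M,-1)}\sim2rM^{r-1}\) as
\(M\to\infty\), and \(r-1\le r/2\) means \(r\le2\). For \(r>2\), the weight
\(p=M^{-r/2}\) keeps the two same-sign contributions to \(\E K(X,Y)\) bounded,
while the negative cross term has order \(M^{r/2-1}\).
\end{remark}

\begin{thebibliography}{9}

\bibitem[Bojdecki et~al.(2007)]{BGT2007}
T.~Bojdecki, L.~G. Gorostiza and A.~Talarczyk (2007).
Some extensions of fractional Brownian motion and sub-fractional Brownian motion
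related to particle systems.
\emph{Electron. Commun. Probab.} 12, 161--172. arXiv:math/0702708.

\bibitem[Buja et~al.(1994)]{Buja1994}
A.~Buja, B.~F. Logan, J.~A. Reeds and L.~A. Shepp (1994).
Inequalities and positive-definite functions arising from a problem in
multidimensional scaling.
\emph{Ann. Statist.} 22, 406--438.

\bibitem[Lifshits et~al.(2013)]{LST2013}
M.~Lifshits, R.~L. Schilling and I.~Tyurin (2013).
A probabilistic inequality related to negative definite functions.
In \emph{High Dimensional Probability VI}, Birkh\"auser. arXiv:1205.1284.

\bibitem[Pang(2026)]{Pang2026}
Z.~Pang (2026).
Absolute moment inequalities under quadratic-form positivity.
arXiv preprint, May 2026.

\bibitem[Schoenberg(1942)]{Schoenberg1942}
I.~J. Schoenberg (1942).
Positive definite functions on spheres.
\emph{Duke Math. J.} 9, 96--108.

\bibitem[Ushakov(2011)]{Ushakov2011}
N.~G. Ushakov (2011).
Some inequalities for absolute moments.
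\emph{Statist. Probab. Lett.} 81, 2011--2015.

\bibitem[von Bahr and Esseen(1965)]{BahrEsseen1965}
B.~von Bahr and C.-G. Esseen (1965).
Inequalities for the \(r\)th absolute moment of a sum of random variables,
\(1\le r\le2\).
\emph{Ann. Math. Statist.} 36, 299--303.

\bibitem[Zhuang and Hu(2026)]{ZhuangHu2026}
Zhuang and Hu (2026). As cited in \citet{Pang2026}.

\end{thebibliography}

\end{document}
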